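# A Short Proof of the Regret Ratio Bound for Multi-Objective Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret ratio minimization (RRM) asks for $k$ feasible solutions such that every nonnegative combination of $d$ submodular objectives is nearly maximized by one of them. Wang, Zheng, and Meng (2023) showed that their HS-RRM algorithm, run with an $\alpha$-approximate oracle, has maximum regret ratio at most $1-\alpha+O\big((k-d)^{-\frac{2}{d-1}}\big)$. Their proof combines the $\epsilon$-kernel theorem with a case analysis over weight vectors. We give a self-contained proof for the same algorithm that uses neither. It consists of one difference of squares and one splitting of an inner product into three terms. It also yields a stronger statement: the bound $1-\alpha+O\big(k^{-\frac{2}{d-1}}\big)$ holds for every $k\ge1$, with explicit constants, and without reserving $d$ places for single-objective solutions.

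## Introduction

Subset selection tasks such as summarization and influence maximization often have several submodular objectives whose relative importance is not known in advance. One may then prepare a short list of solutions and let each user take the best one for their own weighting. The *maximum regret ratio* (MRR) of the list is the largest fraction of the optimal value that a user can lose in this way.

Soma and Yoshida (2017) introduced the problem of minimizing this quantity for submodular objectives. Given an $\alpha$-approximate oracle for a single objective, Feng and Qian (2021) obtained $k$ solutions with MRR at most $1-\alpha+O\big((k-d)^{-\frac{1}{d-1}}\big)$. Wang, Zheng, and Meng (2023) doubled the exponent with the HS-RRM algorithm. Their main result, Theorem 2 of that paper, makes two assertions for fixed $d$ and $\alpha$.

- **(A)** The output of HS-RRM has MRR at most $1-\alpha^2+O\big(k^{-\frac{2}{d-1}}\big)$.
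- **(B)** If $k>d$ and $d$ places are reserved for single-objective solutions, the MRR is at most $1-\alpha+O\big((k-d)^{-\frac{2}{d-1}}\big)$.

HS-RRM also has a discretization parameter $\lambda$. The original proof incurs an error of order $\lambda$ and absorbs it into the $O(\cdot)$ terms, so (A) and (B) presuppose that $\lambda$ is at most of the order of those terms. We keep $\lambda$ visible, and show that the statements fail without this convention.

### Our Results

We prove that, for every $k\ge 1$, the output $\mathcal S$ of HS-RRM satisfies

$$mrr(\mathcal S)\le 1-\alpha+\frac{\lambda}{2}+\frac{8d^{5/2}}{\alpha}\,k^{-\frac{2}{d-1}}.$$

The same holds with $k-d$ in place of $k$ when $d$ places are reserved. This gives (B) and improves $1-\alpha^2$ to $1-\alpha$ in (A). The proof relies on no cited result, and it removes three parts of the earlier argument.

1. **The $\epsilon$-kernel theorem.** The earlier proof imports a relative-error guarantee, whose standard proof first makes the point set fat by an affine map and then estimates angles or distances. We need only an additive comparison of two points in one direction, which follows by expanding two squares.
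2. **The case analysis.** The earlier proof treats basis vectors, weights with a small optimum, and weights with a large optimum separately. The first two cases are the source of the $\alpha^2$ in (A) and of the modification in (B). We treat all weights alike, so one argument proves both assertions.
3. **The discretization lemma.** The earlier proof passes from an arbitrary weight to a net weight and back, comparing the optima of both. We change the weight once, in the inner product with a single difference vector.

We also include a short proof of the matching lower bound $\Omega\big(k^{-\frac{2}{d-1}}\big)$.

### Additional Related Work

Approximating a convex set from a net on a surrounding sphere goes back to Dudley (1974) and Bronshteyn and Ivanov (1975); see Har-Peled and Jones (2019) for a concise account of Dudley's proof. From this line of work we borrow the step of following a ray to the sphere and taking a nearby net point. Agarwal, Har-Peled, and Varadarajan (2004) used the construction to build $\epsilon$-kernels. Chan (2006) and Yu et al. (2008) simplified it by selecting nearest input points, which is the rule HS-RRM uses. Their analyses are the closest to ours: Lemma 1 below is a one-sided, algebraic form of their estimate and is not claimed as a new geometric fact. Our contribution is to reduce the whole analysis of HS-RRM to that identity and one further inequality.

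Regret ratios were introduced for explicitly listed points by Nanongkai et al. (2010), who also observed their invariance under rescaling of coordinates. In that setting, the exponent $\frac{2}{d-1}$ was obtained through $\epsilon$-kernels by Agarwal et al. (2017) and Cao et al. (2017), and through a construction on the nonnegative part of a sphere by Xie et al. (2018). The lower bound $1/\sqrt d$ on a normalized optimum, which we use, appears in Agarwal et al. (2017). These results do not involve an approximate oracle.

## Preliminaries

Let $V$ be a finite set, $\mathcal I\subseteq 2^V$ the family of feasible solutions, and $f_1,\dots,f_d:2^V\to\mathbb R_+$ submodular functions, where $d\ge2$. We assume that no $f_i$ vanishes on all of $\mathcal I$, since such an objective can be deleted. For nonzero $\boldsymbol w\in\mathbb R^d_+$, write $f_{\boldsymbol w}=\sum_i w_if_i$. For nonempty $\mathcal S\subseteq\mathcal I$, define

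$$mrr(\mathcal S)=\max_{\boldsymbol w\in\mathbb R^d_+\setminus\{\boldsymbol 0\}}\left(1-\frac{\max_{X\in\mathcal S}f_{\boldsymbol w}(X)}{\max_{X\in\mathcal I}f_{\boldsymbol w}(X)}\right).$$

The expression in parentheses is the *regret ratio* for $f_{\boldsymbol w}$. An *$\alpha$-approximate oracle*, with $\alpha\in(0,1]$, takes a function $f_{\boldsymbol w}$ and returns a feasible solution worth at least $\alpha$ times the optimum. Submodularity matters only in that it makes such oracles available.

Let $\mathbb S^{d-1}_+$ be the set of nonnegative unit vectors. A subset is a *$\theta$-net* if every vector of $\mathbb S^{d-1}_+$ is within angle $\theta$, and hence within Euclidean distance $\theta$, of one of its members. For each $k\ge1$, a uniform grid gives a $\theta$-net of at most $k$ vectors with

$$\theta=2\sqrt d\,k^{-\frac1{d-1}}.\tag{1}$$

Indeed, spherical coordinates map $[0,\frac\pi2]^{d-1}$ onto $\mathbb S^{d-1}_+$ without lengthening any curve, because their partial derivatives are orthogonal and have norm at most $1$. Cut this cube into $m^{d-1}$ equal subcubes, where $m=\lfloor k^{\frac1{d-1}}\rfloor\ge\frac12k^{\frac1{d-1}}$, and take the images of their centers. Every point of a subcube is within $\frac{\pi\sqrt{d-1}}{4m}\le\theta$ of its center.

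## The HS-RRM Algorithm

We first recall the algorithm of Wang, Zheng, and Meng (2023) and then analyze it.

### Algorithm Description

The input includes a budget $k\ge1$, a parameter $\lambda\in(0,1)$, and an $\alpha$-approximate oracle. Set $\delta=\frac{\alpha\lambda}{2d}$ and $R=\frac{1+\sqrt d}{\alpha}$.

**Algorithm 1: HS-RRM**

1. *Normalize.* For each $i$, let $X_i$ be the oracle's answer for $f_i$. Give each $X\in\mathcal I$ the *value vector*
$$\boldsymbol g(X)=\left(\frac{f_1(X)}{f_1(X_1)},\dots,\frac{f_d(X)}{f_d(X_d)}\right).$$
2. *Collect candidates.* Take a $\delta$-net $\mathcal N$ containing the basis vectors. For each $\boldsymbol v\in\mathcal N$, let the candidate $X'_{\boldsymbol v}$ be the oracle's answer for $\langle\boldsymbol v,\boldsymbol g(\cdot)\rangle$.
3. *Select.* Take a uniform $\theta$-net of at most $k$ vectors and multiply them by $R$. Call the resulting points *anchors*. For each anchor, put into $\mathcal S_1$ a candidate whose value vector is nearest to it.
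4. *Try to improve.* Compute another set $\mathcal S_2$ of at most $k$ candidates by a binary search over hitting set instances. Return whichever of $\mathcal S_1$ and $\mathcal S_2$ has the smaller MRR.

In the variant for (B), Step 3 uses at most $k-d$ anchors and adds $X_1,\dots,X_d$ to $\mathcal S_1$. We will bound $mrr(\mathcal S_1)$ itself, so the construction of $\mathcal S_2$ plays no role.

### Theoretical Analysis

By the oracle guarantee, all value vectors lie in the cube $[0,\frac1\alpha]^d$. We first bound what is lost in Step 3.

**Lemma 1.** *Let $\boldsymbol p$ be the value vector of a candidate, and let $\boldsymbol v\in\mathbb S^{d-1}_+$. Some member of $\mathcal S_1$ has a value vector $\boldsymbol q$ with $\langle\boldsymbol v,\boldsymbol p-\boldsymbol q\rangle\le 2d\theta^2/\alpha$.*

*Proof.* Since $\|\boldsymbol p\|\le R-\frac1\alpha$, the nonnegative vector $\boldsymbol p+t\boldsymbol v$ has norm $R$ for some $t\ge\frac1\alpha$. Take an anchor $\boldsymbol y$ within distance $R\theta$ of it, and let $\boldsymbol q$ be the value vector selected for $\boldsymbol y$. Then $\|\boldsymbol y-\boldsymbol q\|\le\|\boldsymbol y-\boldsymbol p\|$, so

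$$\begin{aligned}
2t\langle\boldsymbol v,\boldsymbol p-\boldsymbol q\rangle
&\le 2t\langle\boldsymbol v,\boldsymbol p-\boldsymbol q\rangle+\|\boldsymbol y-\boldsymbol p\|^2-\|\boldsymbol y-\boldsymbol q\|^2\\
&=\|\boldsymbol y-\boldsymbol p-t\boldsymbol v\|^2-\|\boldsymbol y-\boldsymbol q-t\boldsymbol v\|^2\;\le\; R^2\theta^2 .
\end{aligned}$$

Divide by $2t\ge 2/\alpha$ and use $R^2\le4d/\alpha^2$. $\square$

The main theorem follows directly.

**Theorem 1.** *In either variant of HS-RRM, the output $\mathcal S$ satisfies*

$$mrr(\mathcal S)\le mrr(\mathcal S_1)\le1-\alpha+\frac\lambda2+\frac{2d^{3/2}\theta^2}{\alpha}.$$

*For the grid of Eq. (1), the last term is $\frac{8d^{5/2}}{\alpha}k^{-\frac2{d-1}}$, or $\frac{8d^{5/2}}{\alpha}(k-d)^{-\frac2{d-1}}$ when $d$ places are reserved.*

*Proof.* Every nonzero nonnegative combination of the $f_i$ is a positive multiple of $\langle\boldsymbol w,\boldsymbol g(\cdot)\rangle$ for some $\boldsymbol w\in\mathbb S^{d-1}_+$. Fix such a $\boldsymbol w$, and let $\boldsymbol o$ be the value vector of an optimal solution. The $i$-th coordinate of $\boldsymbol g(X_i)$ is $1$, so $\langle\boldsymbol w,\boldsymbol o\rangle\ge\max_iw_i\ge1/\sqrt d$.

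Choose $\boldsymbol v\in\mathcal N$ with $\|\boldsymbol w-\boldsymbol v\|\le\delta$, put $\boldsymbol p=\boldsymbol g(X'_{\boldsymbol v})$, and take $\boldsymbol q$ from Lemma 1. Then

$$\begin{aligned}
\langle\boldsymbol w,\alpha\boldsymbol o-\boldsymbol q\rangle
&=\langle\boldsymbol w-\boldsymbol v,\alpha\boldsymbol o-\boldsymbol q\rangle+\langle\boldsymbol v,\alpha\boldsymbol o-\boldsymbol p\rangle+\langle\boldsymbol v,\boldsymbol p-\boldsymbol q\rangle\\
&\le\frac{\delta\sqrt d}{\alpha}+0+\frac{2d\theta^2}{\alpha}.
\end{aligned}$$

The first term is bounded by Cauchy–Schwarz, as $\alpha\boldsymbol o$ and $\boldsymbol q$ both lie in $[0,\frac1\alpha]^d$. The second is bounded by the oracle guarantee, and the third by Lemma 1. Dividing by $\langle\boldsymbol w,\boldsymbol o\rangle\ge1/\sqrt d$ and using $\delta d/\alpha=\lambda/2$ gives

$$1-\frac{\langle\boldsymbol w,\boldsymbol q\rangle}{\langle\boldsymbol w,\boldsymbol o\rangle}\le1-\alpha+\frac\lambda2+\frac{2d^{3/2}\theta^2}{\alpha}.\qquad\square$$

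Since $1-\alpha\le1-\alpha^2$, Theorem 1 contains both (A) and (B). It also applies to any other choice of anchors, with $\theta$ the angular covering radius of their directions. For example, $O(\theta^{-(d-1)}\log\frac1\theta)$ independent random directions form a $\theta$-net with probability at least $\frac12$ (Agarwal et al. 2017). An implementation that samples its anchors therefore has the same rate, with that probability, with $k/\log k$ in place of $k$.

The proof of the upper bound is now complete, and the rest of this section concerns its sharpness. Any finite set $P\subset\mathbb R^d_+$ can be viewed as an RRM instance: take $V=P$, let the singletons be feasible, and use the modular functions $f_i(X)=\sum_{\boldsymbol p\in X}p_i$.

We first recover the lower bound of Wang, Zheng, and Meng (2023, Theorem 3). The instance consists of points on a sphere, as in that paper and in Nanongkai et al. (2012). Examining one omitted point makes an area estimate unnecessary.

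**Theorem 2.** *For all $d\ge2$ and $k\ge1$, there is an instance in which every nonempty set of at most $k$ feasible solutions has MRR at least $\frac1{2d}k^{-\frac2{d-1}}$.*

*Proof.* Let $m=\lfloor k^{\frac1{d-1}}\rfloor$. Let $P$ consist of the vectors of $\mathbb S^{d-1}_+$ whose first $d-1$ coordinates belong to $\{\frac{j}{m\sqrt d}:j=0,\dots,m\}$. There are $(m+1)^{d-1}>k$ of them, at mutual distance at least $\frac1{m\sqrt d}$. A set of at most $k$ solutions omits some $\boldsymbol w\in P$. The optimum for the weight $\boldsymbol w$ is $1$, whereas each selected $\boldsymbol q$ has

$$1-\langle\boldsymbol w,\boldsymbol q\rangle=\tfrac12\|\boldsymbol w-\boldsymbol q\|^2\ge\frac1{2dm^2}\ge\frac1{2d}k^{-\frac2{d-1}}.\qquad\square$$

Finally, we show that the term linear in $\lambda$ cannot be removed from Theorem 1. Displaying it is thus no loss of strength.

**Theorem 3.** *Let $d=2$. For all $\alpha\in(0,1]$ and $\lambda\in(0,1)$, there are an instance, a $\delta$-net, and an $\alpha$-approximate oracle for which the output of either variant has MRR at least $1-\alpha+\alpha^2\lambda/5$, whatever the value of $k$.*

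*Proof.* Here $\delta=\alpha\lambda/4<\frac14$. Let $P$ consist of $(1,0)$, $(0,1)$, and $\boldsymbol o=\frac{1+\tan\delta}{2\alpha}(1,1)$. Let $\mathcal N$ consist of the two basis vectors and the vectors of $\mathbb S^1_+$ whose angle with the diagonal is an odd multiple of $\delta$. This is a $\delta$-net. Each $\boldsymbol v\in\mathcal N$ makes an angle $\phi\ge\delta$ with the diagonal, so

$$\max(v_1,v_2)=\tfrac12(1+\tan\phi)(v_1+v_2)\ge\alpha\langle\boldsymbol v,\boldsymbol o\rangle.$$

The oracle may therefore answer every query of the algorithm with the better of $(1,0)$ and $(0,1)$. Normalization then changes nothing, and $\boldsymbol o$ is never output. The regret ratio for the weight $(1,1)$ is

$$1-\frac{\alpha}{1+\tan\delta}\ge1-\alpha+\frac{\alpha\delta}{1+\delta}\ge1-\alpha+\frac{\alpha^2\lambda}{5}.\qquad\square$$

*Remark.* Wang, Zheng, and Meng (2023, Theorem 1) state a separate bound $1-\alpha^2+\alpha^2mrr^*_k+O(\lambda)$ in terms of the optimal MRR $mrr_k^*$. It is not needed for (A) or (B), and we do not reprove it, because it fails for some oracles. In the instance above with $\alpha=\frac12$ and $k=1$, the point $\boldsymbol o$ is optimal for every weight, so $mrr^*_1=0$ and that bound is $\frac34+O(\lambda)$. The output is a single basis vector, whose MRR is $1$.

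## Conclusion

The worst-case guarantee of HS-RRM follows from a difference of squares and a three-term decomposition, with no appeal to $\epsilon$-kernels. The argument shows that, for $\lambda=O\big(k^{-\frac2{d-1}}\big)$, the nearest neighbor step alone achieves MRR at most $1-\alpha+O\big(k^{-\frac2{d-1}}\big)$ for all $k\ge1$. We have not optimized the constant $8d^{5/2}/\alpha$, and its best dependence on $d$ and $\alpha$ is left open here.
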